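# The Polynomial Hirsch Bound for Randomly Projected Simplices in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P=AT$ be the image of the standard simplex $T\subset\mathbb R^n$ under a uniformly random orthoprojector of rank $d$, where $\delta n\le d<n$ and $\delta>0$ is fixed. Donoho and Tanner showed that the low-dimensional faces of $P$ are those of the simplex. We study the other end of the face lattice. With overwhelming probability for large $n$, *every* two facets of $P$ are joined by at most $n^C$ steps across ridges, where $C$ is an absolute constant. Thus the polar of $P$ obeys the bound of the polynomial Hirsch conjecture.

Earlier polynomial bounds for random polytopes of this size concern typical pairs of facets. For the worst pair, the best bound we know of was the quasi-polynomial one valid for all polytopes.

The result also holds for Gaussian point clouds with $d\ge\delta n$, and for sections of $T$ by uniformly random subspaces of dimension greater than $(1/2+\delta)n$. Neighborliness is essential to the proof: it lets a path reserve, or permanently give up, a positive fraction of the coordinates.

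**Key Words and Phrases:** Polynomial Hirsch Conjecture. Neighborly Polytopes. Convex Hull of Gaussian Sample. Gale Diagrams. Simplex Method.

## 1 Introduction

Write $T=\{s\in\mathbb R^n:s\ge0,\ \sum s_i=1\}$, and let $A:\mathbb R^n\to\mathbb R^d$ be a uniformly distributed orthoprojector. The polytope $P=AT$ is the basic object of Vershik's Grassmann approach to convex geometry, a program motivated by the simplex method. Its expected face numbers were studied by Affentranger and Schneider [1] and by Vershik and Sporyshev [22].

For $d$ proportional to $n$, Donoho and Tanner [8] passed from a statement about *most* faces to one about *all* faces. With overwhelming probability, every set of at most $\rho d$ vertices spans a face, provided $\rho<\rho_N(d/n)$. This paper makes the passage from 'most' to 'all' for the paths on which the simplex method travels.

### 1.1 Diameters

Call two facets of $P$ adjacent if they share a ridge, and let $\Delta(P)$ be the diameter of the resulting graph. This is the vertex-edge diameter of a polar of $P$, which is a simple $d$-polytope with at most $n$ facets.

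The polynomial Hirsch conjecture asks for a bound polynomial in $n$ for all polytopes. Santos [18] refuted the original bound $n-d$. The general upper bounds are $n2^{d}$, due to Larman [14], and $n^{O(\log d)}$, due to Kalai and Kleitman [10] and refined by Todd [21]. By Klee and Walkup [13], the case $n=2d$ contains the whole problem.

Three lines of work bear on the random case.

- *Typical pairs.* Average-case and smoothed analyses [6, 20, 23, 2] give short paths between the optimizers of objectives chosen independently of the random data. Narayanan, Shah and Srivastava [16] show that a smoothed polytope has a set of vertices of measure $1-o(1)$ and polynomial diameter. These results do not control the remaining vertices.
- *Very many points.* Bonnet, Dadush, Grupel, Huiberts and Livshyts [5] bound the true diameter for random points on the sphere when $n\ge2^{\Omega(d)}$.
- *Good conditioning.* The diameter is polynomial in suitable condition numbers [4, 7]. However, a Gaussian matrix of proportional shape has exponentially ill-conditioned square submatrices [17, 19].

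### 1.2 Asymptotic Analysis

**Theorem 1 (Main Result).** *There is an absolute constant $C$ with the following property. Fix $\delta\in(0,1)$. If $n\ge n_0(\delta)$ and $\delta n\le d<n$, then*

$$\operatorname{Prob}\{\Delta(AT)\le n^{C}\}\ \ge\ 1-e^{-n/3}.\tag{1.1}$$

This includes the case $n=2d$. To our knowledge, no polynomial bound on $\Delta(AT)$ was known at any fixed ratio $d/n\in(0,1)$.

We have not optimized $C$. The theorem asserts that short paths exist and does not supply a pivot rule. It does not cover $d=o(n)$, or small perturbations of arbitrary polytopes.

### 1.3 Random Sections

A second form of the Grassmann model cuts the simplex by a random subspace. By Wendel's formula [24], the section is typically empty when the dimension of the subspace is a fixed fraction of $n$ below one half. Above one half we have the following.

**Theorem 2.** *Fix $\delta\in(0,1/2)$, and let $L$ be a uniformly random subspace of $\mathbb R^n$ of dimension $d+1$, where $(1/2+\delta)n\le d<n$. For $n\ge n_0(\delta)$, with probability at least $1-e^{-c(\delta)n}$, the polytope $L\cap T$ is nonempty and has vertex-edge diameter at most $n^C$.*

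### 1.4 Applications

#### 1.4.1 Gaussian Point Clouds

By Baryshnikov and Vitale [3], the combinatorial type of $AT$ has the same law as that of the convex hull of a Gaussian sample.

**Corollary 1.1.** *Let $X_1,\dots,X_n$ be i.i.d. nondegenerate Gaussian vectors in $\mathbb R^d$. Under the assumptions of Theorem 1, their convex hull has $\Delta\le n^C$ with probability at least $1-e^{-n/3}$.*

#### 1.4.2 Linear Programming

If the $X_i$ are centered and $d\le(1/2-\delta)n$, the origin is interior to their hull except with exponentially small probability [24]. Taking polars gives the next statement.

**Corollary 1.2.** *Let the $X_i$ be i.i.d. standard Gaussian, with $\delta n\le d\le(1/2-\delta)n$ and $n\ge n_0(\delta)$. With probability at least $1-e^{-c(\delta)n}$, every two vertices of $\{x:\langle X_i,x\rangle\le1,\ i\le n\}$ are joined by at most $n^C$ edges.*

So the objective and the starting vertex may both be chosen after the constraints have been seen.

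### 1.5 Contents

The proof has three ingredients.

First, a coordinate that vanishes at the current vertex can serve as a random right-hand side. Neighborliness provides linearly many such coordinates. Hence there are enough independent trials for a union bound over all vertices.

Second, a trial yields a short path unless it meets many nearly singular directions at once. Here we use an idea from smoothed analysis [20, 12, 2]: random right-hand sides keep slacks away from zero, and random objectives do the same for multipliers.

Third, before meeting such an obstruction, the path drops a set of points that is very improbable given those that remain. We discard these points for good and start again. A counting argument, in the spirit of [15], shows that few points are ever discarded.

Section 2 proves Theorem 1 from three lemmas, which are justified in Sections 3, 4 and 5. Section 5 also proves Theorem 2. Throughout, $n$ is large in terms of $\delta$, logarithms are natural, and $[n]=\{1,\dots,n\}$.

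## 2 Paths on Projected Simplices

### 2.1 Gale Diagrams

Put $m=n-d-1$. If $m=0$ then $P$ is a simplex, so assume $m\ge1$.

The affine functions on the columns of $A$ form the subspace $L=\operatorname{rowspace}(A)+\mathbb R\mathbf 1$, and $L\cap\mathbf 1^\perp$ is a uniformly distributed $d$-dimensional subspace of $\mathbf 1^\perp$. We may therefore take $L=\ker G$, where $G=\Gamma(\mathrm{Id}-\mathbf 1\mathbf 1'/n)$ and $\Gamma$ is an $m\times n$ standard Gaussian matrix. Denote the columns of $G$ by $g_1,\dots,g_n$. Then

$$Q=L\cap T=\Big\{s\in T:\sum s_ig_i=0\Big\}$$

is a polar of $P$.

Almost surely the points are in *general position*: any $m$ are linearly independent, and any $m+1$ are affinely independent. Call an $(m+1)$-set $I\subset[n]$ a *basis* if $0\in\operatorname{conv}\{g_i:i\in I\}$. The bases are the supports of the vertices of $Q$, and their complements are the facets of $P$. Write $\operatorname{dist}$ for graph distance between bases.

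The points of $Q$ supported in a set $S$ form a face of dimension at most $|S|-m-1$, with at most $n$ facets. Larman's bound gives

$$\operatorname{dist}(I,I')\le n\,2^{|S|-m-1}\qquad\text{for bases }I,I'\subset S.\tag{2.1}$$

Let $\operatorname{Prob}_0$ refer to the model in which the $g_i$ are i.i.d. standard Gaussian. On any $n-f$ coordinates, a row of $G$ has covariance at most $\mathrm{Id}$, with determinant $f/n$. Comparing densities gives

$$\operatorname{Prob}(\mathcal E)\le(n/f)^{m/2}\operatorname{Prob}_0(\mathcal E)\tag{2.2}$$

for every event $\mathcal E$ that does not involve some $f\ge1$ of the points. The event may also involve independent auxiliary variables.

### 2.2 Three Lemmas

The first lemma is neighborliness with a margin.

**Lemma 2.1.** *There is $\beta=\beta(\delta)\in(0,\delta]$ such that, with probability at least $1-2e^{-n/2}$:*

*(a) $|g_i|\le n$ for all $i$;*

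*(b) every hyperplane through $m$ of the points is at distance more than $e^{-n^2}$ from $0$;*

*(c) whenever $|S|\ge(1-\beta)n$, the set $\operatorname{conv}\{g_i:i\in S\}$ contains the ball of radius $2/n$ about $0$.*

By (c), every set of at most $\beta n$ indices is avoided by some basis. Set

$$t=\lfloor\beta n/10\rfloor,\qquad K=\lceil\log n\rceil.$$

For $f=t$, the factor in (2.2) is $e^{O_\delta(n)}$.

For an $(m+1)$-set $I$, let $I^-$ be $I$ with its least element removed. Let $h_i$, $i\in I^-$, be the vectors dual to $(g_i)_{i\in I^-}$, so that $\langle h_i,g_l\rangle=1_{i=l}$ for $i,l\in I^-$. For $X\subset I^-$, let $H_X$ be the matrix with rows $h_i$, $i\in X$.

Call $X$ *tame* if $H_X$ has fewer than $K$ singular values exceeding $n^{C_1}$. Here $C_1$ is an absolute positive integer, fixed in Section 4. Subsets of tame sets are tame.

**Lemma 2.2.** *One can declare certain nonempty sets $X\subset I^-$ to be exceptional for $I$, by a rule depending only on $(g_i)_{i\in I}$, so that the following hold.*

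*(a) Under $\operatorname{Prob}_0$, conditionally on all points outside $X$, the set $X$ is exceptional with probability at most $n^{-12|X|}$.*

*(b) Let $X_0=\emptyset,X_1,\dots,X_k\subset I^-$ satisfy $|X_{j+1}|\le|X_j|+3K$. If none of these sets is exceptional, then $X_k$ is tame.*

The third lemma describes one round of the construction. In it, $R$ is a reserve of indices and $D$ is the set of indices discarded so far.

**Lemma 2.3.** *There is an absolute constant $C_2$ such that, outside an event of probability $e^{-n}$, the conclusions of Lemma 2.1 imply the following. There are bases $J(R,r)$ such that, whenever $I$ is a basis and*

$$|R|=5t,\qquad|R\cap I|\le t,\qquad|D|\le t,\qquad D\cap I=\emptyset,$$

*all but at most $t$ of the indices $r\in R\setminus(I\cup D)$ satisfy one of two alternatives.*

*(i) $\operatorname{dist}(I,J(R,r))\le n^{C_2}$.*

*(ii) There is a basis $I'$ with $\operatorname{dist}(I,I')\le n^{C_2}$, $I'\cap D=\emptyset$ and $I'\cap R\subset I\cup\{r\}$. Moreover, $I\setminus I'$ contains a set $X$, exceptional for $I$, with $|I\setminus I'|\le3|X|$.*

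Note that $J(R,r)$ does not depend on $I$ or $D$.

### 2.3 Few Points Are Discarded

A *chain* is a sequence of $(m+1)$-sets $I_0,\dots,I_q$ with two properties.

- An index that leaves never returns.
- Each $I_{j-1}\setminus I_j$ contains a set $X_j$, exceptional for $I_{j-1}$, with $|I_{j-1}\setminus I_j|\le3|X_j|$.

The *length* of the chain is $\sum_j|I_{j-1}\setminus I_j|$.

**Lemma 2.4.** *With probability at least $1-e^{-n}$, every chain has length at most $t$.*

*Proof.* It suffices to exclude chains whose length $a$ exceeds $t$ for the first time at the last step. Fix the sets $I_j$ and $X_j$ of a candidate, and let $\mathcal E_j$ be the event that $X_j$ is exceptional for $I_{j-1}$.

The events $\mathcal E_{j+1},\dots,\mathcal E_q$ do not involve the points of $X_j$, because those indices never return. Applying Lemma 2.2(a) to $X_1,X_2,\dots$ in turn gives

$$\operatorname{Prob}_0\Big(\bigcap_j\mathcal E_j\Big)\le n^{-12\sum|X_j|}\le n^{-4a}.$$

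These events involve only $I_0\cup\dots\cup I_{q-1}$, which has at most $m+1+t\le n-t$ elements. So (2.2) applies with $f=t$.

There are at most $2^n(4n^2)^a$ candidates of length $a$: choose $I_0$, the step sizes, the departing and arriving indices, and the subsets $X_j$. The total probability is at most

$$e^{O_\delta(n)}\sum_{a>t}(4/n^2)^a\le e^{-n}.\qquad\square$$

### 2.4 Proof of Theorem 1

Assume the conclusions of Lemmas 2.1, 2.3 and 2.4. They fail with total probability less than $e^{-n/3}$.

Fix $R$ with $|R|=5t$, and a basis $I$ disjoint from $R$. Start with $D=\emptyset$. As long as alternative (ii) holds for some $r\in R\setminus(I\cup D)$, add $I\setminus I'$ to $D$ and replace $I$ by $I'$.

The bases visited form a chain of length $|D|$. So $|D|\le t$ throughout, and there are at most $t$ moves. Each move brings in at most one element of $R$, so $|R\cap(I\cup D)|\le t$ throughout. When the process stops, alternative (i) holds for all but at most $2t$ elements of $R$. The original basis is therefore within distance $(t+1)n^{C_2}$ of $J(R,r)$ for at least $3t$ of the $5t$ indices $r$.

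Any two bases disjoint from $R$ have such an index in common. They are thus within distance $2(t+1)n^{C_2}$ of each other.

Now let $I_1,I_2$ be arbitrary bases. Since $5t\le d$, we can choose sets $R_1,R_2$ of size $5t$ with $R_j\cap I_j=\emptyset$. By Lemma 2.1(c), some basis avoids $R_1\cup R_2$. Passing through it gives

$$\operatorname{dist}(I_1,I_2)\le4(t+1)n^{C_2}\le n^{C_2+1}.\qquad\square$$

## 3 One Round

We prove Lemma 2.3. Fix $R,I,D$ as in that lemma, and $r\in R\setminus(I\cup D)$. Put $U=([n]\setminus R)\cup I$, so that $r\notin U$.

We assume that the points indexed by $U$ are *regular*, meaning that:

- they are in general position and have norm at most $n$;
- the hull of those indexed by $[n]\setminus(R\cup D)$ contains the ball of radius $2/n$ about $0$.

We also assume $|g_r|\le n$. All of this follows from the conclusions of Lemma 2.1.

### 3.1 Linear Programs

For a price vector $\pi\in\mathbb R^U$ and a point $p$ with $|p|\le1/n$, consider

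$$\varphi(\pi,p)=\min\Big\{\pi\cdot s:\ s\in\mathbb R_+^U,\ \sum s_i=1,\ \sum s_ig_i=p\Big\}.$$

Write $\pi\equiv\pi'$ if $\pi-\pi'=(\alpha(g_i))_{i\in U}$ for some affine function $\alpha$. We use two standard facts.

If $p$ lies on no hyperplane through $m$ of the points, every basic solution is nondegenerate, so the dual optimum is unique. That is, exactly one vector $y\equiv\pi$ is nonnegative and vanishes on a set whose hull contains $p$. Its entries are the *reduced costs*.

If no $m+2$ of the points $(g_i,\pi_i)$ lie on a hyperplane, then the minimizer $s$ is unique for every $p$.

Both conditions hold almost surely for the random choices made next.

Independently for each $r\in[n]$, draw independent vectors $\xi,\xi^\circ$ uniformly from $[1,2]^n$. Define prices on $U$ by

$$\pi_i=\begin{cases}0,&i\in I,\\ \xi_i+n^3\,1_{i\in D},&i\in U\setminus I,\end{cases}\qquad\qquad\pi^\circ_i=\xi_i^\circ+n^3\,1_{i\in R}.$$

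For either price, $\varphi$ is convex in $p$ and takes values in $[0,2]$ on the ball of radius $2/n$. The optimal affine function $\alpha$ supports $\varphi$ at $p$, so

$$|\nabla\alpha|\le2n\qquad\text{when }|p|\le1/n.\tag{3.1}$$

In particular $\alpha(g_i)<n^3$ for all $i\in U$. Hence the minimizer for $\pi$ never uses $D$, and the minimizer for $\pi^\circ$ never uses $R$.

### 3.2 The Walk

Set

$$\eta=n^{-C_1-4},\qquad\varepsilon=n^{-C_1-8},\qquad N_1=n^2\varepsilon^{-3}.$$

We define programs $(\pi_k,p_k)$ for $0\le k\le N$, with $p_k=-z_kg_r$, in two phases.

- For $k\le N_1$, take $\pi_k=\pi$, $z_k=n^{-2}(1-\varepsilon^3)^{N_1-k}$ and $\varepsilon_k=\varepsilon$.
- For $k>N_1$, take $\pi_k=(1-\tau_k)\pi+\tau_k\pi^\circ$, $z_k=n^{-2}$ and $\varepsilon_k=\varepsilon\tau_k$. Here $\tau_k$ runs from $\varepsilon^3$ to $1$ in steps of $\varepsilon^6$.

Thus $N\le2\varepsilon^{-6}$. Let $s^k$ be the minimizer, $S_k$ its support, and $y^k$ the vector of reduced costs. Almost surely $|S_k|=m+1$.

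We claim that

$$y^k\cdot s^{k+1}\le\varepsilon_k\cdot\varepsilon z_{k+1}.\tag{3.2}$$

The left side equals $\pi_k\cdot s^{k+1}-\alpha_k(p_{k+1})$, where $\alpha_k$ is the optimal affine function at step $k$. For $k<N_1$, (3.1) bounds it by

$$4n|p_{k+1}-p_k|\le4n^2\varepsilon^3z_{k+1}.$$

For $k\ge N_1$, it is at most $2\|\pi_{k+1}-\pi_k\|_\infty$. This is at most $4n^3\varepsilon^3$ when $k=N_1$, and at most $4n^3\varepsilon^6$ when $k>N_1$. Since $\varepsilon\le n^{-6}$, each bound implies (3.2).

Call $V\subset U$ *admissible at step $k$* if $|V|=2K$ and, in the case $k\le N_1$, the set $V\cap I^-$ is tame. Call $r$ *successful* if for every $k$:

$$\text{fewer than }K\text{ coordinates of }s^k\text{ lie in }(0,\varepsilon z_k];\tag{3.3}$$

$$\text{no admissible }V\subset U\setminus S_k\text{ has }y_i^k\le\varepsilon_k\text{ for all }i\in V.\tag{3.4}$$

### 3.3 Most Trials Succeed

**Lemma 3.1.** *Under $\operatorname{Prob}_0$, condition on regular points $(g_i)_{i\in U}$. The probability that $|g_r|\le n$ and $r$ is unsuccessful is at most $1/n$.*

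*Proof.* Let $\Theta=2\varepsilon\mathbb Z\cap[0,\eta]$, so that $|\Theta|\ge n^3$. For each way of failing, we construct many disjoint images of the bad event.

*Small coordinates.* Fix the prices, the step $k$, and a set $V\subset U$ of size $K$. Put $z=z_k$. Let $\mathcal B$ be the set of $x$ with $|x|\le n$ for which the minimizer at $-zx$ has $s_i\in(0,\varepsilon z]$ for all $i\in V$. For $\theta\in\Theta^V$, consider the affine map

$$x\longmapsto\Big(1-z\sum\theta_i\Big)x-\sum\theta_ig_i.$$

For $x\in\mathcal B$, it changes the minimizer to $(1-z\sum\theta_i)s+z\sum\theta_ie_i$, since this vector is feasible and has the same support as $s$. The new $i$-th coordinate lies in $(z\theta_i,z\theta_i+\varepsilon z]$. So the images of $\mathcal B$ for different $\theta$ are disjoint.

The map moves points of $\mathcal B$ by at most $2n^{-2}$ and has Jacobian $1-o(1)$. Each image therefore has at least half the Gaussian measure of $\mathcal B$. Hence that measure is at most $2n^{-3K}$.

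*Small reduced costs, $k\le N_1$.* Fix $g_r$ and an admissible $V$. We first show that there is a subspace $F\subset\mathbb R^U$ of dimension at most $K$ such that, for each $i\in V$,

$$e_i\equiv w_i+f_i,\qquad f_i\in F,\qquad\operatorname{supp}w_i\subset U\setminus I,\qquad\|w_i\|_\infty\le n^{C_1+1}.\tag{3.5}$$

Let $i_0=\min I$. For $i\in V\cap I^-$, evaluating $\langle h_i,\cdot\rangle$ on the points gives

$$e_i\equiv-\langle h_i,g_{i_0}\rangle e_{i_0}-\sum_{l\in U\setminus I}\langle h_i,g_l\rangle e_l.$$

By tameness, $h_i=h_i'+h_i''$, where $|h_i''|\le n^{C_1}$ and all the $h_i'$ lie in one subspace of dimension less than $K$. Let $F$ be spanned by $e_{i_0}$ and the vectors $\sum_{l\in U\setminus I}\langle h_i',g_l\rangle e_l$. This gives (3.5) for $i\in V\cap I^-$. For $i=i_0$ take $w_i=0$, and for $i\notin I$ take $w_i=e_i$.

Among the $f_i$, choose a basis of their span having maximal volume, indexed by $V_0\subset V$. Then $|V_0|\le K$, and Cramer's rule gives $f_i=\sum_{l\in V_0}c_{il}f_l$ with $|c_{il}|\le1$. For $i\in V\setminus V_0$ we obtain

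$$e_i-\sum_{l\in V_0}c_{il}e_l\ \equiv\ \tilde w_i:=w_i-\sum_{l\in V_0}c_{il}w_l,\qquad\|\tilde w_i\|_\infty\le n^{C_1+2}.$$

Let $\mathcal B\subset[1,2]^{U\setminus I}$ be the set of $\xi$ for which $V$ violates (3.4). For $\theta\in\Theta^{V\setminus V_0}$, translate $\mathcal B$ by $\sum\theta_i\tilde w_i$.

To distinguish the translates, we use the auxiliary price $\pi+1_{V_0}$. At the translate of $\xi\in\mathcal B$, this price is equivalent to

$$y^k+1_{V_0}+\sum_{i\in V\setminus V_0}\theta_i\Big(e_i-\sum_{l\in V_0}c_{il}e_l\Big).$$

This vector is nonnegative because $\sum\theta_i\le1$. It vanishes on $S_k$ because $V\cap S_k=\emptyset$. So it is the vector of reduced costs for the auxiliary price. For $i\in V\setminus V_0$, its $i$-th entry lies in $[\theta_i,\theta_i+\varepsilon]$. The translates are therefore disjoint.

They all lie in $[1-1/n,2+1/n]^{U\setminus I}$, which has volume at most $e^2$. Since $|V\setminus V_0|\ge K$, the volume of $\mathcal B$ is at most $e^2n^{-3K}$.

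*Small reduced costs, $k>N_1$.* Fix $g_r$, $\xi$ and $V$. Translate $\xi^\circ$ by $\sum_{i\in V}\theta_ie_i$, with $\theta\in\Theta^V$. On the bad event, this adds $\tau_k\theta_i$ to $y_i^k$ for each $i\in V$. The translates are again disjoint, and the same bound $e^2n^{-3K}$ follows.

Summing over $V$ and $k$ gives a failure probability $O(Nn^{-K})$. This is below $1/n$, since $N$ is a fixed power of $n$ up to constants and $K\to\infty$. $\square$

### 3.4 Proof of Lemma 2.3

Under $\operatorname{Prob}_0$ and given $(g_i)_{i\in U}$, the trials for different $r$ are independent. Fix $R,I,D$ and $t$ indices $r$. By Lemma 3.1, the probability that the points of $U$ are regular and that all $t$ indices have $|g_r|\le n$ and are unsuccessful is at most $n^{-t}$.

This event omits at least $t$ points, because $|R\setminus I|\ge4t$. There are at most $16^n$ choices of the four sets. By (2.2), the union of these events has probability at most

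$$16^n\,e^{O_\delta(n)}\,n^{-t}\le e^{-n}.$$

It remains to show that a successful $r$ satisfies (i) or (ii).

Since $\sum s_i^kg_i+z_kg_r=0$, the set $S_k\cup\{r\}$ contains a basis $I_k$. We have $|p_0|<e^{-n^2}$, so Lemma 2.1(b) puts $p_0$ in the hull of the points of $I$. Thus $S_0=I$, and we take $I_0=I$.

At the other end, $S_N$ avoids $R$. It is therefore the support of the minimizer for the prices $\xi^\circ$ on $[n]\setminus R$ at the point $-n^{-2}g_r$, and it depends only on $R$ and $r$. Let $J(R,r)=I_N$ be the lexicographically first basis in $S_N\cup\{r\}$.

Put $X_k=I^-\setminus S_k$. Suppose that $k>N_1$ or that $X_k$ is tame. Then every $2K$-subset of $U\setminus S_k$ is admissible. By (3.2), each $i\in S_{k+1}\setminus S_k$ has $y_i^k\le\varepsilon_k$ or $s_i^{k+1}\le\varepsilon z_{k+1}$. Now (3.3), (3.4) and (2.1) give

$$|S_{k+1}\setminus S_k|<3K,\qquad\operatorname{dist}(I_k,I_{k+1})\le n2^{3K}\le n^4.\tag{3.6}$$

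In particular $|X_{k+1}|\le|X_k|+3K$. By induction and Lemma 2.2(b), the sets $X_k$ with $k\le N_1$ remain tame until one of them is exceptional.

If none of them is exceptional, (3.6) holds at every step. This gives alternative (i), with $n^{C_2}\ge Nn^4$.

Otherwise, let $k\le N_1$ be the first index for which $X_k$ is exceptional, and put $I'=I_k$. All earlier steps obey (3.6), so $\operatorname{dist}(I,I')\le Nn^4$. We have $I'\subset(U\setminus D)\cup\{r\}$, which gives the required conditions on $I'\cap D$ and $I'\cap R$. Finally, $X_k\subset I\setminus I'$ and $|I\setminus I'|\le|X_k|+2\le3|X_k|$. This is alternative (ii). $\square$

## 4 Exceptional Sets

We prove Lemma 2.2 by repeatedly doubling the size of $X$. There are $O(\log n)$ doublings, so the threshold for singular values may grow only by a constant factor at each one. We achieve this by allowing a small excess, measured by

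$$\ell(M)=\sum_i\log_+\sigma_i(M)=\log\max_{j\ge0}\|\wedge^jM\|.$$

Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The second expression shows that $\ell(MM')\le\ell(M)+\ell(M')$. Deleting rows does not increase $\ell$.

### 4.1 Gaussian Estimates

Put $x=1000\log n$, and write $Y^+$ for the pseudoinverse of $Y$.

**Lemma 4.1.** *There is an absolute constant $B\ge4$ with the following properties.*

*If $M$ is an $a\times a$ standard Gaussian matrix, then with probability at least $1-2n^{-25a}$,*

$$\ell\Big(\frac{M}{B\sqrt a}\Big)\le x,\qquad|\det M|\ge(Be^x)^{-a}.\tag{4.1}$$

*Let $a<b\le5a$. Let $E$ be a fixed $b\times a$ matrix, $Y$ a $b\times(b-a)$ standard Gaussian matrix, and $\Pi$ the orthogonal projector onto $(\operatorname{range}Y)^\perp$. With probability at least $1-2n^{-25b}$,*

$$\ell\Big(\frac{\sqrt b\,Y^+}{B}\Big)\le x,\qquad\ell\Big(\frac{E}{B^2\sqrt b}\Big)\le2\,\ell\Big(\frac{\Pi E}{B\sqrt a}\Big)+2x.\tag{4.2}$$

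*Proof.* For (4.1) put $b=a$. In all cases let $q=b/20$. The formula for chi moments gives an absolute constant $B_0$ such that

$$\mathbb E(\chi_\nu/\sqrt b)^{\pm q}\le B_0^q\qquad\text{for integers }\nu\in[b/10,b].\tag{4.3}$$

Write $\operatorname{vol}W=\det(W'W)^{1/2}$. In any dimension at most $b$, the orthonormal $j$-frames have a $1/2$-net in operator norm of size at most $5^{bj}$.

If a frame $O$ is within $1/2$ of the top $j$ right singular vectors of $W$, then $\operatorname{vol}(WO)\ge2^{-j}\|\wedge^jW\|$. To see this, project $WO$ onto the top $j$ left singular vectors.

Apply this to $W=M/\sqrt a$ and to $W=\sqrt b\,(Y^+)'$. For fixed $O$, rotational invariance shows that $\operatorname{vol}(WO)$ is distributed as a product of $j$ independent factors. In the first case they are $\chi_a/\sqrt a,\dots,\chi_{a-j+1}/\sqrt a$, each stochastically at most $\chi_a/\sqrt a$. In the second they are $\sqrt b/\chi_{a+1},\dots,\sqrt b/\chi_{a+j}$. By (4.3) and Markov's inequality,

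$$\operatorname{Prob}\{\ell(W/B)>x\}\le e^{-qx}\sum_{j\ge1}5^{bj}(2B_0/B)^{qj}\le e^{-qx}$$

once $B$ is large. This proves the first inequality in each display.

Next, $|\det M|$ is a product of independent variables $\chi_1,\dots,\chi_a$, and $\mathbb E\chi_\nu^{-1/2}<2$. So the second inequality in (4.1) fails with probability at most $e^{-ax/2}$.

For the last inequality, let $O_j$ consist of the top $j$ left singular vectors of $E$, where $j\le\lceil a/2\rceil$. The range of $\Pi$ is uniformly distributed. Hence $\operatorname{vol}(\Pi O_j)$ has the law of $\operatorname{vol}Z_1/\operatorname{vol}Z$, where $Z$ is a $b\times j$ Gaussian matrix and $Z_1$ consists of its first $a$ rows.

Each of these two volumes is a product of $j$ independent chi variables covered by (4.3). Cauchy–Schwarz gives $\mathbb E\operatorname{vol}(\Pi O_j)^{-q/2}\le B_0^{qj}$. For large $B$, it follows that with probability at least $1-e^{-qx/2}$,

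$$\|\wedge^j(\Pi E)\|\ge\operatorname{vol}(\Pi O_j)\,\|\wedge^jE\|\ge B^{-j}e^{-x}\|\wedge^jE\|\qquad\text{for all }j\le\lceil a/2\rceil.$$

The top $\lceil a/2\rceil$ singular values therefore contribute at most $\ell(\Pi E/(B\sqrt a))+x$ to $\ell(E/(B^2\sqrt b))$. The remaining ones contribute no more than this. Finally, $e^{-qx/2}=n^{-25b}$. $\square$

### 4.2 The Definition

For $X\subset I^-$, let

$$W_X=\operatorname{span}\{g_i:i\in I^-\setminus X\}^\perp.$$

Let $M_X$ be the square matrix whose columns are the projections of $g_i$, $i\in X$, onto $W_X$, in an orthonormal basis of that space. The rows of $H_X$ lie in $W_X$, and in this basis $H_X=M_X^{-1}$.

Suppose $X'\subset I^-$ satisfies $|X|/4\le|X'|<|X|$. We do not require $X'\subset X$. Put $a=|X'|$ and $b=|X\cup X'|$, so that $a<b\le5a$. Split

$$M_{X\cup X'}=[\,E\ \ Y\,],$$

where $E$ contains the columns in $X'$ and $Y$ those in $X\setminus X'$. In the notation of Lemma 4.1, $\Pi E$ represents $M_{X'}$.

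Declare $X$ *exceptional* if $M_X$ violates (4.1), or if (4.2) fails for some such $X'$.

Under $\operatorname{Prob}_0$, the matrix $M_X$ is standard Gaussian given the points outside $X$. Given the points outside $X\setminus X'$, the matrix $E$ is fixed and $Y$ is standard Gaussian. There are at most $n^{|X|}$ choices of $X'$, and $b\ge|X|$. So the conditional probability that $X$ is exceptional is at most

$$2n^{-25|X|}\big(1+n^{|X|}\big)\le n^{-12|X|}.$$

This proves Lemma 2.2(a).

### 4.3 Doubling

**Lemma 4.2.** *If neither $X$ nor $X'$ is exceptional, and $|X|/4\le|X'|<|X|$, then for every $\lambda\ge1$,*

$$\ell\Big(\frac{H_X}{2B^3\lambda}\Big)\le\ell\Big(\frac{H_{X'}}{\lambda}\Big)+5x.$$

*Proof.* The solution of $Eu+Yv=w$ is $u=M_{X'}^{-1}\Pi w$ and $v=Y^+(w-Eu)$. Thus $[E\ Y]^{-1}=\Phi_2\Phi_1\Phi_0$, where

$$\Phi_0w=\big(M_{X'}^{-1}\Pi w,\ (\mathrm{Id}-\Pi)w\big),$$

$$\Phi_1(u,w)=\Big(u,\ \frac{w-Eu}{\sqrt b}\Big),\qquad\Phi_2(u,w)=\big(u,\ \sqrt b\,Y^+w\big).$$

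The maps $\Phi_0$ and $\Phi_2$ are orthogonal direct sums with an identity. Hence $\ell(\Phi_0/\lambda)=\ell(H_{X'}/\lambda)$, and (4.2) gives $\ell(\Phi_2/B)\le x$.

For the middle factor,

$$|\Phi_1(u,w)|^2\le2|(u,w)|^2+2|Eu|^2/b,$$

so $\sigma_i(\Phi_1)^2\le2+2\sigma_i(E)^2/b$. By (4.2), and by (4.1) for $M_{X'}$,

$$\ell\big(\Phi_1/(2B^2)\big)\le\ell\big(E/(B^2\sqrt b)\big)\le4x.$$

Add the three bounds. Since $H_X$ consists of rows of $H_{X\cup X'}$, the lemma follows. $\square$

*Proof of Lemma 2.2(b).* Consider the nonempty members of the sequence $X_0,\dots,X_k$. For a member $X$ of size $a\le6K$, (4.1) gives

$$\ell(H_X)=\ell(M_X)-\log|\det M_X|\le a\log(B\sqrt a)+x+a(\log B+x)\le C_3\log^2n,$$

with $C_3$ absolute. We claim that, for every $j\ge0$, each member of size at most $6K\cdot2^j$ satisfies

$$\ell\big(H_X/(2B^3)^j\big)\le C_3\log^2n+5jx.$$

For the induction step, we may assume $j\ge1$ and $3K\cdot2^j<|X|\le6K\cdot2^j$. Let $X'$ be the first member whose size exceeds $3K\cdot2^{j-1}$. Sizes increase by at most $3K$ at each step, so $|X'|\le3K\cdot2^j$. Thus the induction hypothesis applies to $X'$, and Lemma 4.2 proves the claim for $X$.

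Taking $j=\lceil\log_2n\rceil$, we obtain

$$\ell\big(H_{X_k}/n^{C_4}\big)\le C_4\log^2n$$

for an absolute positive integer $C_4$. Each singular value of $H_{X_k}$ above $n^{2C_4}$ contributes more than $C_4\log n$ to the left side. So there are fewer than $K$ of them, and $X_k$ is tame with $C_1=2C_4$. $\square$

## 5 Neighborliness with a Margin

### 5.1 Proof of Lemma 2.1

With probability at least $1-e^{-n/2}$, we have $\|G\|\le\|\Gamma\|\le3\sqrt n$. This gives (a).

Under $\operatorname{Prob}_0$, the distance from $0$ to the hyperplane through $m$ given points has the law of $|N(0,1/m)|$. By (2.2) with $f=1$, statement (b) fails with probability at most

$$2^n\,n^{m/2}\sqrt m\,e^{-n^2}\le e^{-n}.$$

For (c) we use the standard net argument for Kashin's theorem [11]. For a unit vector $u$, the vector $G'u$ is standard Gaussian in $\mathbf 1^\perp$. Its first $n-1$ coordinates have a density bounded by $\sqrt n$. The volume of the $\ell_1$ ball then gives

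$$\operatorname{Prob}\{\|G'u\|_1\le4\kappa n\}\le(C_5\kappa)^{n-1}\qquad(0<\kappa<1),$$

with $C_5\ge1$ absolute.

Take a $\kappa$-net of the unit sphere of size at most $(3/\kappa)^m$. Since $n-1-m=d\ge\delta n$, the union of these events over the net has probability at most $(3C_5)^n\kappa^{\delta n}$. This is at most $e^{-n}$ for a small $\kappa=\kappa(\delta)$. Together with $\|G\|\le3\sqrt n$, we obtain $\|G'u\|_1\ge\kappa n$ for every unit vector $u$.

The entries of $G'u$ sum to zero, so its positive entries sum to at least $\kappa n/2$. Any $\beta n$ entries contribute at most $3\sqrt\beta\,n$. Take $\beta=\min\{\delta,(\kappa/12)^2\}$. Then

$$\max_{i\in S}\langle g_i,u\rangle\ge\kappa/4\ge2/n$$

for every unit vector $u$ and every $S$ with $|S|\ge(1-\beta)n$. This is (c). $\square$

### 5.2 Proof of Theorem 2

We may assume $m=n-d-1\ge1$ and take $L=\ker G$, where now $G$ itself is an $m\times n$ standard Gaussian matrix. Then $\operatorname{Prob}=\operatorname{Prob}_0$, so (2.2) is trivial. Parts (a) and (b) of Lemma 2.1 follow as before. The proof of Theorem 1 applies unchanged once part (c) is established.

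Let $\beta\le\delta/4$ and $|S|=\lceil(1-\beta)n\rceil$. Consider

$$\mu_S=\min_{|u|=1}\ \max\Big\{\sum_{i\in S}w_i\langle g_i,u\rangle:\ w\ge0,\ |w|=1\Big\}.$$

Gordon's min-max inequality [9] bounds $\mathbb E\mu_S$ below by the Gaussian width of the nonnegative part of the unit sphere in $\mathbb R^S$, minus $\sqrt m$. Since $m\le(1/2-\delta)n$,

$$\mathbb E\mu_S\ge\sqrt{|S|/2}-\sqrt m-O(1)\ge\delta\sqrt n/2.$$

The variable $\mu_S$ is a $1$-Lipschitz function of $G$. Hence $\mu_S\ge\delta\sqrt n/4$ except with probability $e^{-\delta^2n/32}$.

Choose $\beta$ so small that there are at most $e^{\delta^2n/64}$ sets $S$. With probability at least $1-e^{-\delta^2n/64}$, the bound then holds for all of them. Since $\|w\|_1\le\sqrt n$, it implies $\max_{i\in S}\langle g_i,u\rangle\ge\delta/4$ for every unit vector $u$. This gives (c), and in particular $L\cap T$ is nonempty. $\square$

## References

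[1] F. Affentranger and R. Schneider, Random projections of regular simplices, *Discrete Comput. Geom.* 7 (1992).

[2] E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, *FOCS* 2025.

[3] Y. Baryshnikov and R. Vitale, Regular simplices and Gaussian samples, *Discrete Comput. Geom.* 11 (1994).

[4] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier, On sub-determinants and the diameter of polyhedra, *Discrete Comput. Geom.* 52 (2014).

[5] G. Bonnet, D. Dadush, U. Grupel, S. Huiberts and G. Livshyts, Asymptotic bounds on the combinatorial diameter of random polytopes, arXiv:2112.13027.

[6] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[7] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* 56 (2016).

[8] D. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci. USA* 102 (2005).

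[9] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).

[10] G. Kalai and D. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bull. Amer. Math. Soc.* 26 (1992).

[11] B. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[12] J. Kelner and D. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *STOC* 2006.

[13] V. Klee and D. Walkup, The d-step conjecture for polyhedra of dimension d < 6, *Acta Math.* 117 (1967).

[14] D. Larman, Paths on polytopes, *Proc. London Math. Soc.* 20 (1970).

[15] R. Moser and G. Tardos, A constructive proof of the general Lovász local lemma, *J. ACM* 57 (2010).

[16] H. Narayanan, R. Shah and N. Srivastava, A spectral approach to polytope diameter, *ITCS* 2022.

[17] L. Rademacher and C. Shu, The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes, arXiv:2009.12685.

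[18] F. Santos, A counterexample to the Hirsch conjecture, *Ann. of Math.* 176 (2012).

[19] Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.

[20] D. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).

[21] M. Todd, An improved Kalai–Kleitman bound for the diameter of a polyhedron, *SIAM J. Discrete Math.* 28 (2014).

[22] A. Vershik and P. Sporyshev, Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem, *Selecta Math. Soviet.* 11 (1992).

[23] R. Vershynin, Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method, *SIAM J. Comput.* 39 (2009).

[24] J. Wendel, A problem in geometric probability, *Math. Scand.* 11 (1962).
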